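# Improving the Convergence Rate of Teleportation Using Per-Sample Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points related by a parameter space symmetry share a loss value, but their gradients can differ greatly in size. Zhao, Gower, Walters and Yu proved that SGD with teleportation drives the largest squared gradient norm on an orbit to zero at the rate $O(T^{-1/2})$. We improve this rate to $O(T^{-2/3})$ for affine symmetries that preserve the loss of every sample. The bound does not depend on how much the symmetry distorts the parameter space, and the algorithm never evaluates the population gradient. The proof rests on a regularity estimate: smoothness and symmetry together force the gradient to be log-Lipschitz uniformly over an orbit. We also determine the optimal complexity under the original hypotheses, where only the population loss is symmetric. There $T^{-1/2}$ cannot be improved, even with variance reduction and even for a linear action of a group with two elements.

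## 1 Introduction

A small gradient at one point says little about the other points that represent the same model. When a group $G$ acts on the parameters and preserves the loss $\mathcal L$, a more informative measure of stationarity is

$$M(w)=\sup_{g\in G}\|\nabla\mathcal L(g\cdot w)\|.$$

Teleportation moves the parameters to a point attaining this supremum before a gradient step is taken (Zhao et al., 2022).

The main theorem of Zhao et al. (2024, Theorem 3.1) shows that SGD with teleportation reaches $\mathbb E[M^2]\le\varepsilon^2$ in $O(\varepsilon^{-4})$ steps when each sample loss is smooth. Every step requires an exact maximization of the population gradient norm over an orbit. For ordinary stationarity, smooth samples permit a faster $O(\varepsilon^{-3})$ rate through variance reduction. That technique relies on consecutive iterates being close, whereas a teleportation can be arbitrarily long. It is therefore unclear whether the faster rate is available for $M$.

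We show that the answer depends on what the symmetry preserves. If it is affine and preserves each sample loss, order $\varepsilon^{-3}$ stochastic gradients suffice. If it preserves only their mean, order $\varepsilon^{-4}$ can be necessary. Our contributions are:

- an algorithm with rate $O(T^{-2/3})$ for affine per-sample symmetries, whose teleportations use only the current gradient estimate (Theorem 3.5);
- a dimension-free log-Lipschitz estimate for gradients over an orbit (Proposition 3.4);
- a lower bound that settles the complexity under the hypotheses of Zhao et al. (2024), up to a universal constant (Theorem 3.7, matched by Proposition 3.1).

In the table, $\beta$ is the smoothness constant, $\Delta$ is the initial gap, $\sigma^2$ is the noise level, and $S=\Delta+\sigma^2$. The factor $\tau$ is $O(\log(2|G|))$ for a finite group and never needs to exceed the dimension.

| Result | Symmetry | Stochastic gradients | Exact teleportations |
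|---|---|---|---|
| Zhao et al. (2024) | any | $O(\beta^2S^2\varepsilon^{-4})$ | $O(\beta^2S^2\varepsilon^{-4})$ |
| Proposition 3.1 | any | $O(\beta^2\Delta S\varepsilon^{-4})$ | $O(\beta\Delta\varepsilon^{-2})$ |
| **Theorem 3.5** | affine, per-sample | $O(\tau\beta^{3/2}\Delta\sqrt S\,\varepsilon^{-3}+\tau\beta S\varepsilon^{-2})$ | none |
| **Theorem 3.7** | linear, $G=\mathbb Z_2$ | $\Omega(\beta^2\Delta S\varepsilon^{-4})$ | any prescribed number |

## 2 Related Work

**Teleportation.** Moving along symmetry orbits during training was proposed by Armenta et al. (2023) and Zhao et al. (2022). Mishkin et al. (2025) study teleportation over level sets of convex functions and obtain faster deterministic rates under Hessian stability. Teleportation has also been used in learned optimizers (Zamir et al., 2025) and to interpret matrix optimizers (Gong et al., 2026). The latter work also describes undoing the group action after each step, as our algorithm does. To our knowledge, the bound of Zhao et al. (2024) is the best previous guarantee on $M$ for stochastic non-convex problems.

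**Variance reduction.** Recursive gradient estimators (Nguyen et al., 2017) find ordinary stationary points with $O(\varepsilon^{-3})$ gradients (Fang et al., 2018). We use the binary tree estimator of Asi et al. (2021) with normalized steps, following Arora et al. (2023). Our batch sizes follow the multilevel principle of Giles (2008). Variance reduction has also been combined with non-Euclidean steps (Xie et al., 2024; Jang & Lee, 2026). The usual analysis starts from a Lipschitz bound on gradient differences. In the norm that measures $M$, such a bound fails to hold with a uniform constant (Remark B.1).

**Regularity and lower bounds.** It is classical that a bounded Laplacian gives a locally log-Lipschitz gradient. Lunardi & Röckner (2021) prove estimates of this kind in infinite dimensions using semigroups. We use the semigroup method after reducing orbit regularity to a problem of this form. Our lower bound builds on the hidden chains of Carmon et al. (2020) and the Bernoulli noise of Arjevani et al. (2023). The $\varepsilon^{-4}$ lower bound of the latter does not apply to uniformly smooth samples. Our construction makes every sample smooth and uses the symmetry to retain the difficulty.

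## 3 Convergence Guarantees on the Whole Orbit

We first sharpen the known bound by batching. We then prove the faster rate, and finally show that symmetry of the population loss alone cannot give it.

**Setting.** Let $\mathcal L(w)=\mathbb E_{\xi\sim\mathcal D}[\mathcal L(w,\xi)]$ for $w\in\mathbb R^d$. Each $\mathcal L(\cdot,\xi)$ is $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz in the Euclidean norm $\|\cdot\|$. A group $G$ acts on $\mathbb R^d$ with $\mathcal L(g\cdot w)=\mathcal L(w)$. We are given a starting point $w^0$ and bounds

$$\mathcal L(w^0)-\inf\mathcal L\le\Delta,\qquad \inf\mathcal L-\mathbb E\Big[\inf_w\mathcal L(w,\xi)\Big]\le\sigma^2,$$

and we write $S=\Delta+\sigma^2$. An *exact teleportation* at $w$ returns an element of $\arg\max_g\|\nabla\mathcal L(g\cdot w)\|$, which is assumed to exist whenever it is used. All choices of group elements are taken to be measurable.

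Under these hypotheses, Zhao et al. (2024) prove that SGD with an exact teleportation at every step satisfies

$$\min_{t<T}\mathbb E[M(w^t)^2]\le\frac{\beta(2\Delta+\sigma^2)}{\sqrt{T-1}}.\tag{1}$$

Smoothness and invariance give $M(w^0)^2\le2\beta\Delta$, so we assume $0<\varepsilon^2\le\beta\Delta$ throughout.

### 3.1 Teleportation and mini-batch SGD

**Proposition 3.1.** *Let $K=\lceil\beta\Delta/\varepsilon^2\rceil$ and $b=\lceil\beta S/\varepsilon^2\rceil$. Let $g_t$ be an exact teleportation at $w^t$, and use fresh samples to set*

$$w^{t+1}=g_t\cdot w^t-\frac1{\beta b}\sum_{i=1}^b\nabla\mathcal L(g_t\cdot w^t,\xi^t_i).$$

*Then $\frac1K\sum_{t<K}\mathbb E[M(w^t)^2]\le8\varepsilon^2$.*

The proof in Appendix A is the standard mini-batch argument (see Khaled & Richtárik, 2023). We include the result because Theorem 3.7 shows that its gradient count is optimal.

### 3.2 Teleportation and variance reduction

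**Definition 3.2.** The action is an *affine per-sample symmetry* if $g\cdot w=A_gw+c_g$ and $\mathcal L(g\cdot w,\xi)=\mathcal L(w,\xi)$ for all $g,w,\xi$.

Permutations, rescalings and changes of basis of hidden units have this form whenever they leave the network function unchanged.

For such an action, the chain rule gives $\nabla\mathcal L(g\cdot w,\xi)=A_g^{-\top}\nabla\mathcal L(w,\xi)$. Define

$$\|v\|_G=\sup_{g\in G}\|A_g^{-\top}v\|,\qquad \mathcal X=\{v:\|v\|_G<\infty\}.$$

This is a norm on the subspace $\mathcal X$, and $M(w)=\|\nabla\mathcal L(w)\|_G$. All sample gradients lie in $\mathcal X$, by (6) below.

The cost of averaging in this norm is measured by its type 2 constant (Ledoux & Talagrand, 1991). Let $\tau\ge1$ be any number such that

$$\mathbb E\Big\|\sum_i\omega_iv_i\Big\|_G^2\le\tau\sum_i\|v_i\|_G^2\tag{2}$$

for every finite family $v_i\in\mathcal X$, where the $\omega_i$ are independent uniform signs.

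**Proposition 3.3.** *Let $d_G$ be the dimension of the linear span of $\{A_g:g\in G\}$. Then (2) holds with*

$$\tau=\min\{d,\ \mathrm e(1+2\ln|G|),\ 4\mathrm e(1+2d_G\ln5)\}.$$

The last bound applies to continuous groups. For example, the maps $(U,V)\mapsto(Ug^{-1},gV)$ on a hidden layer of width $h$ have $d_G\le2h^2+1$, whatever the size of the rest of the model.

A step that is short at one point of an orbit may be very long at another. Smoothness therefore gives no direct control of gradient differences in $\|\cdot\|_G$. The next result recovers this control up to a logarithm.

**Proposition 3.4 (Log-Lipschitz gradients over an orbit).** *Let $f\ge0$ be $\beta$-smooth and invariant under an affine action of $G$. Let $u=\sum_{j=1}^Nu_j$, where $\|A_{g_j}u_j\|\le r_j$ for some $g_j\in G$ and $r_j>0$. Put $r=\sum_jr_j$. For every $x$ and every $\rho\ge r$,*

$$\|\nabla f(x+u)-\nabla f(x)\|_G\le\beta r\Big(11+3\log_2\frac\rho r\Big)+\frac{2r}{\rho}\sqrt{\beta f(x)}.\tag{3}$$

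The logarithm in (3) is necessary. Algorithm 1 keeps it out of the convergence rate by using a different batch size at each scale.

---

**Algorithm 1: Teleportation with variance reduction**

Set $\eta=\varepsilon/\beta$, $K=\lceil\beta\Delta/\varepsilon^2\rceil$, $J=\lceil\log_2(\sqrt{\beta S}/\varepsilon)\rceil$, and
$$b_k=\big\lceil400^2\,\tau\,4^k\,2^{(J-k)/2}\big\rceil,\qquad 0\le k\le J.$$

For $t=0,\dots,K-1$:

1. Let the *level* $k=k(t)$ be the largest $k\le J$ such that $2^k$ divides $t$. Draw fresh samples $\xi_1,\dots,\xi_{b_k}$.
2. If $k=J$, set $v_t=\frac1{b_J}\sum_i\nabla\mathcal L(w^t,\xi_i)$. Otherwise let $s=t-2^k$ and set
$$v_t=v_s+\frac1{b_k}\sum_i\big(\nabla\mathcal L(w^t,\xi_i)-\nabla\mathcal L(w^s,\xi_i)\big).$$
3. Choose $g_t$ such that $q_t=A_{g_t}^{-\top}v_t$ satisfies $\|q_t\|\ge\frac12\|v_t\|_G$.
4. Teleport, take a step, and teleport back, with the convention $0/0=0$:
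$$w^{t+1}=g_t^{-1}\cdot\big(g_t\cdot w^t-\eta\,q_t/\|q_t\|\big).$$

Return $\hat w=w^{\hat t}$, where $\hat t$ is uniform among the $\lceil K/2\rceil$ indices with the smallest $\|q_t\|$.

---

**Theorem 3.5 (Faster rate).** *For an affine per-sample symmetry, Algorithm 1 satisfies $\mathbb E[M(\hat w)^2]\le144\varepsilon^2$. It evaluates at most*

$$C\tau\left(\frac{\beta^{3/2}\Delta\sqrt S}{\varepsilon^3}+\frac{\beta S}{\varepsilon^2}\right)$$

*stochastic gradients. Consequently, a budget of $T$ stochastic gradients yields a point with*

$$\mathbb E\Big[\sup_{g\in G}\|\nabla\mathcal L(g\cdot\hat w)\|^2\Big]\le C\beta\left[\Big(\frac{\tau\Delta\sqrt S}{T}\Big)^{2/3}+\frac{\tau S}{T}\right].\tag{4}$$

Here and below, $C$ denotes a universal constant whose value may change.

Bound (4) improves the exponent in (1) from $1/2$ to $2/3$. Step 3 needs only an approximate maximizer for a known vector and reads no data.

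It is important that the distortion $\kappa=\sup_g\|A_g^{-1}\|$ does not appear. Since $M(w)\le\kappa\|\nabla\mathcal L(w)\|$, one could run ordinary variance reduction to accuracy $\varepsilon/\kappa$. This costs a factor $\kappa^3$, and $\kappa$ can be arbitrarily large even when $|G|=2$.

### 3.3 Is a symmetric population loss enough?

We add exact teleportation to the multi-point oracle model of Arjevani et al. (2023).

**Definition 3.6.** An *$m$-point algorithm* is a randomized procedure that knows the group action and runs for $T$ rounds. In each round it submits up to $m$ points simultaneously. A fresh sample $\xi$ is drawn, and the algorithm receives $\xi$ and the values and gradients of $\mathcal L(\cdot,\xi)$ at those points. Before each round, and before returning its output $\hat w$, it may request up to $m$ exact teleportations adaptively.

The method in Proposition 3.1 is a $1$-point algorithm. Algorithm 1 and the usual recursive variance reduction methods are $2$-point algorithms.

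**Theorem 3.7 (Lower bound).** *There is a universal $c>0$ with the following property. Let $\beta,\Delta>0$, $\sigma^2\ge0$, $0<\varepsilon^2\le c\beta\Delta$ and $m\ge1$. There are a dimension $d$ and a linear action of $\mathbb Z_2$ on $\mathbb R^d$ such that every $m$-point algorithm with*

$$T\le c\,\frac{\beta^2\Delta(\Delta+\sigma^2)}{\varepsilon^4}$$

*has $\mathbb E[M(\hat w)^2]>\varepsilon^2$ on some problem in the setting of this section.*

Together with Proposition 3.1, this shows that the dimension-free complexity under the original hypotheses is

$$\Theta\big(\beta^2\Delta(\Delta+\sigma^2)\,\varepsilon^{-4}\big).$$

This includes the interpolation case $\sigma^2=0$. It also shows that per-sample invariance cannot be dropped from Theorem 3.5. On the same problems, Theorem 3.5 applied to the trivial group finds an ordinary stationary point with $O(\varepsilon^{-3})$ gradients. Thus making an orbit of two points stationary can be polynomially harder than making one point stationary.

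## 4 Discussion

The bound (1) treats symmetries of the population loss and symmetries of each sample alike. Our results show that, for affine actions of a fixed finite group, they lead to different worst-case exponents.

Several questions remain open. We do not know whether (4) extends to nonlinear per-sample actions, or whether exact teleportations can remove the factor $\tau$. The exponent in (4) is optimal for ordinary stationarity under mean-squared smoothness and bounded variance (Arjevani et al., 2023), but we do not prove a matching lower bound for our class. Theorem 3.7 uses high dimension and does not cover algorithms that return to a sample in later rounds. Finally, all our results inherit the global smoothness assumption behind (1), which excludes ReLU networks.

# APPENDIX

Appendices A, B and C prove the results of Sections 3.1, 3.2 and 3.3, respectively.

## A Teleportation and mini-batch SGD

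Let $f_\xi=\mathcal L(\cdot,\xi)-\inf\mathcal L(\cdot,\xi)\ge0$ and $V=\mathbb E f_\xi$. Then $V-\mathcal L$ is constant and $V(w^0)\le S$. Every nonnegative $\beta$-smooth function $f$ satisfies

$$\|\nabla f(w)\|^2\le2\beta f(w),\tag{5}$$

because $0\le f(w-\nabla f(w)/\beta)\le f(w)-\|\nabla f(w)\|^2/(2\beta)$.

**Proof of Proposition 3.1.** By (5) and invariance of $V$, the mini-batch gradient has conditional variance at most $2\beta V(w^t)/b$. Its conditional mean has norm $M(w^t)$. Smoothness gives

$$\mathbb E_t[V(w^{t+1})]\le V(w^t)-\frac{M(w^t)^2}{2\beta}+\frac{V(w^t)}b.$$

Since $K\le b$, we have $\mathbb EV(w^t)\le(1+1/b)^tS\le\mathrm eS$ for $t\le K$. Summing, and using $V(w^0)-V(w^K)\le\Delta$, gives

$$\frac1K\sum_{t<K}\mathbb E[M(w^t)^2]\le\frac{2\beta\Delta}K+\frac{2\mathrm e\beta S}b\le8\varepsilon^2.\qquad\blacksquare$$

## B Teleportation and variance reduction

For an affine per-sample symmetry, applying (5) at every point of an orbit gives

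$$\|\nabla\mathcal L(w,\xi)\|_G^2\le2\beta f_\xi(w).\tag{6}$$

### B.1 Averaging in the orbit norm

**Proof of Proposition 3.3.** By John's theorem (Ball, 1997), there is an inner product norm $|\cdot|$ on $\mathcal X$ with $|v|\le\|v\|_G\le\sqrt d\,|v|$. Hence (2) holds with $\tau=d$.

Khintchine's inequality states that $(\mathbb E|\sum_i\omega_ia_i|^q)^{2/q}\le(q-1)\sum_ia_i^2$ for real $a_i$ and $q\ge2$. Applying it to each coordinate and using the triangle inequality in $L^{q/2}$ extends it to Euclidean vectors.

Let $G_0\subseteq G$ have $N$ elements, and put $q=2+2\ln N$. Then

$$\begin{aligned}
\mathbb E\max_{g\in G_0}\Big\|\sum_i\omega_iA_g^{-\top}v_i\Big\|^2
&\le\Big(\sum_{g\in G_0}\mathbb E\Big\|\sum_i\omega_iA_g^{-\top}v_i\Big\|^q\Big)^{2/q}\\
&\le N^{2/q}(q-1)\sum_i\|v_i\|_G^2\\
&\le\mathrm e(1+2\ln N)\sum_i\|v_i\|_G^2.
\end{aligned}$$

For finite $G$, taking $G_0=G$ proves the second bound.

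For the third, view the matrices $A_g^{-\top}$ as operators from $(\mathcal X,\|\cdot\|_G)$ to Euclidean space. They lie in the unit ball of a normed space of dimension at most $d_G$. By comparing volumes, a maximal $\frac12$-separated subset has at most $5^{d_G}$ elements. Let $G_0$ index this subset. Maximality gives

$$\|v\|_G\le\max_{g\in G_0}\|A_g^{-\top}v\|+\tfrac12\|v\|_G.$$

Thus $\|v\|_G\le2\max_{g\in G_0}\|A_g^{-\top}v\|$, and the preceding estimate applies. $\blacksquare$

We will use the following consequence of (2). If $X_1,\dots,X_b$ are independent copies of a square-integrable random vector $X\in\mathcal X$, then

$$\mathbb E\Big\|\frac1b\sum_iX_i-\mathbb EX\Big\|_G^2\le\frac{4\tau}b\,\mathbb E\|X\|_G^2.\tag{7}$$

To see this, take further independent copies $X_i'$. Jensen's inequality and symmetry bound the left side by $b^{-2}\mathbb E\|\sum_i\omega_i(X_i-X_i')\|_G^2$. Now apply (2).

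### B.2 Regularity of the gradient over an orbit

**Proof of Proposition 3.4.**

*Step 1: reduction to a function that is smooth in each coordinate.* Fix $g_0\in G$ and a unit vector $\nu_0$. Set $a_0=A_{g_0}^{-1}\nu_0$ and $\lambda_0=1$. For $j\ge1$, set $a_j=u_j/r_j$ and $\lambda_j=r_j/r$. Then $\|A_{g_j}a_j\|\le1$ for all $j$, and $\sum_{j=0}^N\lambda_j=2$. Define

$$\varphi(z)=f\Big(x+\sum_{j=0}^N\sqrt{\lambda_j}\,z_ja_j\Big),\qquad z^*=r\big(0,\sqrt{\lambda_1},\dots,\sqrt{\lambda_N}\big).$$

We have $\|z^*\|=r$ and

$$\partial_0\varphi(z^*)-\partial_0\varphi(0)=\big\langle A_{g_0}^{-\top}(\nabla f(x+u)-\nabla f(x)),\nu_0\big\rangle.$$

Since $g_0$ and $\nu_0$ are arbitrary, it suffices to bound $\|\nabla\varphi(z^*)-\nabla\varphi(0)\|$ by the right side of (3).

Invariance gives $f(y+sa_j)=f(g_j\cdot y+sA_{g_j}a_j)$ for every $y$ and $s$. Hence $\varphi$ is $\beta\lambda_j$-smooth as a function of $z_j$ alone. Applying (5) in each coordinate gives

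$$\|\nabla\varphi\|^2\le4\beta\varphi.\tag{8}$$

In particular, $\sqrt\varphi$ is $\sqrt\beta$-Lipschitz, as one sees by differentiating $\sqrt{\varphi+a}$ and letting $a\downarrow0$.

*Step 2: Gaussian smoothing.* Let $P_t\varphi(z)=\mathbb E\varphi(z+\sqrt tZ)$, with $Z$ standard Gaussian in $\mathbb R^{N+1}$. The gradient of $\varphi$ is Lipschitz with some finite constant. This justifies the differentiations below and gives $\nabla P_t\varphi\to\nabla\varphi$ as $t\downarrow0$.

Add the coordinates of $\sqrt tZ$ one at a time. The linear Taylor term has mean zero, so coordinate $j$ changes the expectation by at most $\beta\lambda_jt/2$. Therefore

$$\|P_t\varphi-\varphi\|_\infty\le\beta t.\tag{9}$$

For a bounded continuous function $\phi$ and a unit vector $\nu$, differentiating the Gaussian density gives

$$\partial_\nu P_t\phi(z)=t^{-1/2}\,\mathbb E\big[\phi(z+\sqrt tZ)\langle Z,\nu\rangle\big],\qquad
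\partial_\nu^2P_t\phi(z)=t^{-1}\,\mathbb E\big[\phi(z+\sqrt tZ)(\langle Z,\nu\rangle^2-1)\big].$$

Apply these formulas to $B_t=P_{2t}\varphi-P_t\varphi=P_t(P_t\varphi-\varphi)$. By (9),

$$\|\nabla B_t\|\le\beta\sqrt t,\qquad\|\nabla^2B_t\|_{\rm op}\le\sqrt2\,\beta.\tag{10}$$

*Step 3: summing over scales.* Put $t_k=2^{-k}\rho^2$. Telescoping gives

$$\nabla\varphi=\nabla P_{\rho^2}\varphi-\sum_{k\ge1}\nabla B_{t_k}.$$

Let $k_0=\lceil2\log_2(\rho/r)\rceil$. Use the Hessian bound in (10) for $k\le k_0$ and the gradient bound for $k>k_0$. This gives

$$\sum_{k\ge1}\|\nabla B_{t_k}(z^*)-\nabla B_{t_k}(0)\|
\le\sqrt2\,\beta rk_0+\frac{2\beta r}{\sqrt2-1}
\le\beta r\Big(7+3\log_2\frac\rho r\Big).\tag{11}$$

For the remaining term, $\nabla^2P_{\rho^2}\varphi(z)=\rho^{-1}\mathbb E[\nabla\varphi(z+\rho Z)Z^\top]$. Test this matrix against two unit vectors and apply Cauchy–Schwarz, (8) and (9). For $\|z\|\le r$ we obtain

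$$\|\nabla^2P_{\rho^2}\varphi(z)\|_{\rm op}\le\frac2\rho\sqrt{\beta\big(\varphi(z)+\beta\rho^2\big)}\le\frac2\rho\sqrt{\beta f(x)}+4\beta.$$

The last step uses $\sqrt{\varphi(z)}\le\sqrt{f(x)}+\sqrt\beta\,r$ and $r\le\rho$. Integrating from $0$ to $z^*$ and adding (11) proves (3). $\blacksquare$

**Remark B.1 (The logarithm is necessary).** Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[4,\infty)$. For $0<\delta<1/3$, let

$$f_\delta(a,b)=C+\chi(a^2+b^2)\,ab\ln(a^2+b^2+\delta^2).$$

For a suitable $C$, this function is nonnegative. Its values and pure second derivatives are bounded uniformly in $\delta$. Its mixed derivative is $O(\kappa)$, where $\kappa=\ln(1/\delta)$. Hence $f(a,b)=f_\delta(a,b/\kappa)$ is $O(1)$-smooth, and it is invariant under the involution $(a,b)\mapsto(b/\kappa,\kappa a)$. However,

$$\|\nabla f(\delta,0)-\nabla f(0,0)\|_G\ge\delta\ln\frac1{2\delta^2}.$$

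### B.3 Convergence of Algorithm 1

Write $e_t=v_t-\nabla\mathcal L(w^t)$ and $\|X\|_{L^2}=(\mathbb E\|X\|_G^2)^{1/2}$. The vector $q_t$ differs from $\nabla\mathcal L(g_t\cdot w^t)$ by at most $\|e_t\|_G$. Smoothness at $g_t\cdot w^t$ and invariance therefore give

$$\mathcal L(w^{t+1})\le\mathcal L(w^t)-\eta\|q_t\|+\eta\|e_t\|_G+\frac{\beta\eta^2}2.\tag{12}$$

**Lemma B.2.** *For every $t<K$, we have $\|e_t\|_{L^2}\le\varepsilon$.*

*Proof.* We use strong induction on $t$. Suppose the bound holds before time $t$. By (12) and $K\le2\beta\Delta/\varepsilon^2$, every $s\le t$ satisfies

$$\mathbb EV(w^s)\le S+K\Big(\eta\varepsilon+\frac{\beta\eta^2}2\Big)\le S+3\Delta\le4S.\tag{13}$$

Set $\rho=2^J\eta$, so that $S\le\beta\rho^2$. Consider an iteration $s\le t$ of level $k$. Let $X_s$ be one summand of the batch average in step 2. We claim that

$$\|X_s\|_{L^2}\le2^k\varepsilon\big(15+3(J-k)\big).\tag{14}$$

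If $k=J$, then (6) and (13) give $\|X_s\|_{L^2}\le\sqrt{8\beta S}\le\sqrt8\cdot2^J\varepsilon$.

If $k<J$, then $w^s-w^{s-2^k}$ is a sum of $2^k$ steps, each satisfying $\|A_{g_j}(w^{j+1}-w^j)\|\le\eta$. Apply Proposition 3.4 to $f_\xi$ with $x=w^{s-2^k}$ and $r=2^k\eta$. The fresh sample is independent of both endpoints, so (13) gives

$$\|X_s\|_{L^2}\le\beta r\big(11+3(J-k)\big)+\frac{2r}\rho\sqrt{4\beta S}\le\beta r\big(15+3(J-k)\big).$$

Since $\beta r=2^k\varepsilon$, this proves (14).

Let $\delta_s$ be the batch average at iteration $s$ minus its expectation given the past. Applying (7) conditionally and then using (14) gives

$$\|\delta_s\|_{L^2}\le\frac\varepsilon{200}\big(15+3(J-k)\big)2^{-(J-k)/4}.$$

At level $J$ we have $e_s=\delta_s$. At level $k<J$ we have $e_s=e_{s-2^k}+\delta_s$, and $s-2^k$ has level greater than $k$. Thus $e_t$ is a sum of at most one batch error from each level. Hence

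$$\|e_t\|_{L^2}\le\frac\varepsilon{200}\sum_{i\ge0}(15+3i)2^{-i/4}\le\varepsilon,$$

because the series is less than $195$. $\blacksquare$

**Proof of Theorem 3.5.** Let $\bar e=\frac1K\sum_{t<K}\|e_t\|_G$. Lemma B.2 gives $\mathbb E\bar e^2\le\varepsilon^2$. Summing (12) gives

$$\frac1K\sum_{t<K}\|q_t\|\le\frac\Delta{\eta K}+\frac{\beta\eta}2+\bar e\le\frac32\varepsilon+\bar e.$$

At least $K/2$ of the numbers $\|q_t\|$ are as large as $\|q_{\hat t}\|$. Hence $\|q_{\hat t}\|\le3\varepsilon+2\bar e$, and

$$M(\hat w)\le\|v_{\hat t}\|_G+\|e_{\hat t}\|_G\le6\varepsilon+4\bar e+\|e_{\hat t}\|_G.$$

Given the whole run, each index is selected with probability at most $2/K$. Therefore $\mathbb E\|e_{\hat t}\|_G^2\le2\varepsilon^2$, and

$$\big(\mathbb E[M(\hat w)^2]\big)^{1/2}\le(10+\sqrt2)\varepsilon\le12\varepsilon.$$

At most $K/2^k$ of the iterations $1,\dots,K-1$ have level $k$. The number of stochastic gradients is therefore at most

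$$b_J+\sum_{k=0}^J\frac{2Kb_k}{2^k}\le C\tau\Big(4^J+K2^J\sum_{i\ge0}2^{-i/2}\Big).$$

Substituting $2^J\le2\sqrt{\beta S}/\varepsilon$ and $K\le2\beta\Delta/\varepsilon^2$ gives the stated count.

For (4), take $\varepsilon^2=C'\beta[(\tau\Delta\sqrt S/T)^{2/3}+\tau S/T]$, with a universal $C'$ large enough that the count is at most $T$. If this choice exceeds $\beta\Delta$, return $w^0$, which satisfies $M(w^0)^2\le2\varepsilon^2$. $\blacksquare$

## C Is a symmetric population loss enough?

We build a chain of $n$ hidden directions, each revealed with probability $p$ per round. The noise comes in two versions with the same mean. One is uniformly smooth in the even blocks of coordinates, and the other in the odd blocks. Stretching the remaining blocks makes each version smooth in all coordinates. The symmetry exchanges the two stretchings, so $M$ still detects the gradient in every block.

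### C.1 The construction

Fix an integer $n\ge1$ and $p\in(0,1/6]$. Fix the following smooth functions:

- a nondecreasing $\psi$, equal to $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$;
- an odd nondecreasing $h$ with $|h|\le2$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$.

Constants $C$ depend only on $\psi$ and $h$.

**The chain.** Let $\theta_1,\dots,\theta_n$ be unit vectors in $\mathbb R^D$. Let $R=C_0/p$, where $C_0\ge1$ is a large universal constant. For $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$, set $s_0=1$ and

$$s_i=\Big(1-\psi\Big(\frac{\|x_i\|^2}{4R^2}\Big)\Big)\langle\theta_i,x_i\rangle.$$

Thus $s_i=\langle\theta_i,x_i\rangle$ on a neighborhood of $\{\|x_i\|\le R\}$, and $s_i=0$ when $\|x_i\|\ge2R$. Also,

$$|s_i|\le\min\{\|x_i\|,2R\},\qquad\|\nabla s_i\|\le C,\qquad\|\nabla^2s_i\|_{\rm op}\le C/R.$$

Define

$$F(x)=\frac14\|x\|^2-\sum_{i=1}^n\psi(s_{i-1})\big(2+h(s_i)\big).$$

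Then $F(0)\le0$ and $F(x)\ge\frac14\|x\|^2-4n$. The Hessian of $F$ is block tridiagonal with bounded blocks, so its norm is at most $C$.

**The noise.** For $\pi\in\{0,1\}$, call block $i$ *native* if $i\equiv\pi\pmod2$. Define

$$\gamma_i=\psi(s_{i-1})\prod_{i<j\le n,\ j\not\equiv\pi}\big(1-\psi(s_j)\big)\qquad(i\equiv\pi),$$

$$N^\pi(x)=\sum_{i\equiv\pi}\gamma_is_i+\sum_{i\not\equiv\pi}\psi(s_{i-1})\,p\,h(s_i/p),$$

where the sums run over $1\le i\le n$. The weights $\gamma_i$ are nonnegative and do not depend on native blocks. Their sum telescopes and is at most $1$. Therefore $|N^\pi(x)|\le\|x\|+2np$.

Let $\xi\sim\mathrm{Bernoulli}(p)$ and $\zeta=\xi/p-1$. Then $\mathbb E\zeta=0$, $|\zeta|\le1/p$ and $\mathbb E\zeta^2\le1/p$. Set

$$f^\pi(x,\xi)=F(x)-\zeta N^\pi(x)+6n+\zeta^2.$$

The preceding bounds give $f^\pi(x,\xi)\ge(\frac12\|x\|-|\zeta|)^2\ge0$.

The function $f^\pi-\frac14\|x\|^2$ is a smooth function of $s_1,\dots,s_n$. Its value, gradient and Hessian are therefore bounded by some $\Lambda\ge1$ that depends only on $n$ and $p$.

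**Two variants.** To cover small $\sigma^2$, we allow a multiplier $W$ that gives all samples a common minimizer. In *variant I*, $W\equiv1$. In *variant II*,

$$W(x)=\psi\big(4\|x-x^\circ\|^2/\Lambda^2\big),\qquad x^\circ=(0,\dots,0,\Lambda\theta_n).$$

**The loss and its symmetry.** Let $Q_\pi$ be the diagonal map that fixes native blocks and multiplies the other blocks by $1/\Lambda$. For $w=(y,y')\in\mathbb R^{2nD}$, define

$$\mathcal L(w,\xi)=W(Q_0y)f^0(Q_0y,\xi)+W(Q_1y')f^1(Q_1y',\xi),\qquad w^0=0.$$

With $H=W\cdot(F+6n+\mathbb E\zeta^2)$, the population loss is $\mathcal L(w)=H(Q_0y)+H(Q_1y')$. It is invariant under the linear involution

$$\iota(y,y')=\big(Q_0^{-1}Q_1y',\ Q_1^{-1}Q_0y\big).$$

We take $G=\{\mathrm{id},\iota\}$. This action does not depend on the vectors $\theta_i$.

**Lemma C.1.** *Every $\mathcal L(\cdot,\xi)$ is $C_1$-smooth for a universal $C_1$. Variant I has initial gap at most $8n$ and noise level at most $12n+2/p$. Variant II has initial gap at most $12n+2/p$ and noise level $0$.*

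*Proof.* Restrict the Hessian of $N^\pi$ to native blocks. The first sum contributes a block diagonal matrix with blocks $\gamma_i\nabla^2s_i$, of norm at most $C/R$. Each term of the second sum depends on at most one native block, namely $i-1$. These blocks are distinct, so the second sum contributes a block diagonal matrix of norm at most $Cp$. Since $|\zeta|\le1/p$ and $R\ge1/p$, the native part of $\nabla^2f^\pi$ has norm at most $C$. The full Hessian has norm at most $C\Lambda$.

In variant II, the derivatives of $W$ vanish outside $\{\|x-x^\circ\|\le\Lambda/2\}$. On this ball,

$$|f^\pi|\le C\Lambda^2,\quad\|\nabla f^\pi\|\le C\Lambda,\quad\|\nabla W\|\le C/\Lambda,\quad\|\nabla^2W\|_{\rm op}\le C/\Lambda^2.$$

Hence $\|\nabla^2(Wf^\pi)-W\nabla^2f^\pi\|_{\rm op}\le C$ in both variants.

Split the coordinates into native and non-native parts. In $Q_\pi\nabla^2(Wf^\pi)Q_\pi$, the three submatrices involving non-native coordinates are divided by at least $\Lambda$. This proves the smoothness claim.

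All sample losses are nonnegative, and $\mathcal L(0)\le12n+2/p$. This bounds both the gap and the noise level by $12n+2/p$. In variant I, the gap is $2(F(0)-\inf F)\le8n$. In variant II, both sample losses vanish at $(Q_0^{-1}x^\circ,Q_1^{-1}x^\circ)$, so the noise level is $0$. $\blacksquare$

### C.2 Points that have not found the whole chain

Put $\alpha=p/(4R)$. For $0\le k<n$, call $x$ *$k$-blind* if

$$|\langle\theta_j,x_j\rangle|\le\alpha\|x_j\|\qquad\text{for all }j>k.$$

Call $w=(y,y')$ $k$-blind if both $Q_0y$ and $Q_1y'$ are $k$-blind. Let $f^\pi_k$ be obtained from $f^\pi$ by replacing $s_j$ with $0$ for all $j>k$. This function involves only $\theta_1,\dots,\theta_k$.

**Lemma C.2.** *On a neighborhood of a $k$-blind point $x$, we have $W=1$ and*

$$f^\pi(\cdot,\xi)=f_k^\pi(\cdot,\xi)-\frac\xi p\,\psi(s_k)\,s_{k+1}.\tag{15}$$

*Proof.* If $\|x-x^\circ\|\le\Lambda/2$, then $x_n\ne0$ and $\langle\theta_n,x_n\rangle\ge\Lambda/2\ge\|x_n\|/3$. This contradicts blindness. Hence $W=1$ near $x$.

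For $j>k$, blindness gives $|s_j|\le2R\alpha=p/2$. Thus $|s_j|<p$ near $x$. There we have $\psi(s_j)=0$ and $h(s_j)=p\,h(s_j/p)=s_j$. Consequently, replacing these $s_j$ with $0$ removes exactly the term $-\psi(s_k)s_{k+1}$ from $F$ and the term $\psi(s_k)s_{k+1}$ from $N^\pi$. Since $1+\zeta=\xi/p$, (15) follows. $\blacksquare$

**Lemma C.3.** *If $w$ is $k$-blind for some $k<n$, then $M(w)^2\ge1/8$.*

*Proof.* Let $x=Q_0y$. By Lemma C.2, $\nabla H(x)=\nabla F(x)$. Since $s_n<1$, there is a first index $i\ge1$ with $s_i<1$. Then $\psi(s_{i-1})=1$, and

$$\nabla_{x_i}F=\tfrac12x_i-a\nabla s_i,\qquad a=h'(s_i)+\psi'(s_i)\big(2+h(s_{i+1})\big).$$

The second term of $a$ is absent when $i=n$. In all cases, $0\le h'(s_i)\le a\le C$.

If $\|x_i\|>R$, then $\|\nabla_{x_i}F\|\ge R/2-C\ge1/2$, by the choice of $C_0$.

If $\|x_i\|\le R$, then $\langle\theta_i,\nabla_{x_i}F\rangle=s_i/2-a$. This is at most $-1/2$, since $a\ge1$ when $-1\le s_i<1$ and $a\ge0$ when $s_i<-1$.

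Thus $\|\nabla H(x)\|\ge1/2$. The first component of $\nabla\mathcal L(w)$ is $Q_0\nabla H(x)$. The second component of $\nabla\mathcal L(\iota w)$ is $Q_1\nabla H(x)$. Each block is native for one parity, so

$$2M(w)^2\ge\|Q_0\nabla H(x)\|^2+\|Q_1\nabla H(x)\|^2\ge\|\nabla H(x)\|^2\ge\tfrac14.\qquad\blacksquare$$

### C.3 Teleportation does not reveal the chain

**Lemma C.4.** *Let $D$ be sufficiently large in terms of $m,n,p$. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from the unit sphere. Every $m$-point algorithm with $T\le n/(2p)$ satisfies $\Pr(M(\hat w)^2\ge1/8)\ge1/4$.*

*Proof.* Let $\xi^t$ be the sample in round $t$. Put $k_0=0$ and $k_t=\xi^1+\dots+\xi^t$. Markov's inequality gives $\Pr(k_T<n)\ge1/2$. Fix a sample sequence with $k_T<n$, and fix the algorithm's random seed. Both are independent of the $\theta_i$.

For each string $\mathbf g\in G^{m(T+1)}$, define a simulated run. Its $j$-th teleportation request is answered with the $j$-th entry of $\mathbf g$. Its queries in round $t$ are answered using $W=1$ and the right side of (15) with $k=k_{t-1}$. We extend the algorithm arbitrarily to histories that cannot occur in a real run, and treat its output as a query in round $T+1$.

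The right side of (15) involves $\theta_{k+1}$ only if $\xi=1$. By induction, for fixed $\mathbf g$, the simulated queries in round $t$ depend only on $\theta_1,\dots,\theta_{k_{t-1}}$.

For a fixed vector $v$ and a uniform unit vector $\theta\in\mathbb R^D$, the spherical cap bound (Ball, 1997) states that

$$\Pr\big(|\langle\theta,v\rangle|>\alpha\|v\|\big)\le2\mathrm e^{-D\alpha^2/2}.$$

Take a union bound over strings, queries, their two components, and blocks. The probability that some simulated query in some round $t$ is not $k_{t-1}$-blind is at most

$$2^{m(T+1)}\cdot(mT+1)\cdot2n\cdot2\mathrm e^{-D\alpha^2/2}.$$

Choose $D$ so that this is at most $1/2$ for all $T\le n/(2p)$.

On the complementary event, let $\mathbf g$ be the string of teleportation answers in the real run, padded if necessary. By Lemma C.2, all values and gradients in the corresponding simulated run are correct. Induction over the requests shows that the two runs coincide. The real output is therefore $k_T$-blind, and Lemma C.3 applies. The overall probability is at least $\frac12\cdot\frac12$. $\blacksquare$

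**Proof of Theorem 3.7.** Set

$$\lambda=\frac{6C_1\varepsilon}\beta,\qquad\mu=\frac{36C_1\varepsilon^2}\beta,\qquad n=\Big\lfloor\frac\Delta{24\mu}\Big\rfloor,\qquad p=\frac{4\mu}{\max\{\Delta,\sigma^2\}}.$$

If $c\le1/(864C_1)$, then $n\ge1$ and $p\le1/6$. Use variant I when $\sigma^2\ge\Delta$ and variant II otherwise. Take $D$ from Lemma C.4.

Replace the sample losses by $\mu\mathcal L(w/\lambda,\xi)$. The population loss remains invariant under $\iota$. The smoothness constant becomes $C_1\mu/\lambda^2=\beta$, and gradients are multiplied by $\mu/\lambda=6\varepsilon$. Since

$$12n\mu\le\frac\Delta2,\qquad\frac{2\mu}p=\frac{\max\{\Delta,\sigma^2\}}2,$$

Lemma C.1 shows that the initial gap is at most $\Delta$ and the noise level is at most $\sigma^2$.

For a sufficiently small universal $c$,

$$\frac n{2p}\ge\frac{\Delta(\Delta+\sigma^2)}{768\mu^2}\ge c\,\frac{\beta^2\Delta(\Delta+\sigma^2)}{\varepsilon^4}\ge T.$$

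Lemma C.4 now gives

$$\mathbb E[M(\hat w)^2]\ge36\varepsilon^2\cdot\frac18\cdot\frac14>\varepsilon^2,$$

where the expectation includes the random directions. Some fixed choice of $\theta_1,\dots,\theta_n$ therefore satisfies $\mathbb E[M(\hat w)^2]>\varepsilon^2$. $\blacksquare$
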